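# Closed Fixed Point Sets of Constraint Mappings with Open Lower Sections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existence theorems for generalized vector quasi-variational-like inequalities assume that the constraint mapping has nonempty convex values, open lower sections and a closed fixed point set $W$. We ask which sets $W$ can arise. In a metrizable compact convex subset $X$ of a Hausdorff topological vector space, they are exactly the closed locally star-shaped sets such that $X\setminus V$ has Euler characteristic $1$ for every component $V$ of $X\setminus W$. These conditions remain necessary without metrizability. For $X=\mathbb R^n$, the Euler condition becomes $\chi(V)=0$ for every bounded component. It disappears when $X$ is a closed convex subset of a Banach space that is not locally compact. As a consequence, a self-mapping of a compact convex set with nonempty convex values and open lower sections has either exactly one fixed point or a whole segment of them.

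**Key words:** generalized vector quasi-variational-like inequality, Fan–Browder mapping, fixed point set, locally star-shaped set, Euler characteristic

**2020 MR subject classification:** 49J40, 54C60, 47H10, 52A30, 55M20

## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. In their quasi-variational versions, a solution must lie in the feasible set $W=\{x\in X: x\in D(x)\}$ of a constraint mapping $D$. Extending work of Peng and Rong [2], Gao and Feng [3] proved existence theorems on a $\sigma$-compact convex set $X$. They assume that $D$ has nonempty convex values, that it has compactly open lower sections, and that $W$ is closed. On a compact set, the first two assumptions are those of the fixed point theorem of Fan [4] and Browder [5]. Which feasible sets do the three assumptions allow together?

Two neighboring questions are easy. If $D$ has an open graph, then $W$ is both open and closed, so it is $X$ or empty. If $D$ is only lower semicontinuous, as in [6], then every nonempty closed subset $W$ of a metrizable $X$ occurs. Indeed, $W$ is the fixed point set of $x\mapsto x+\lambda(x)(w_0-x)$, where $w_0\in W$ and $\lambda:X\to[0,1]$ is continuous and vanishes exactly on $W$ (for balls, see Robbins [7]). For other classes of set-valued mappings, there are sufficient conditions for the fixed point set to be an absolute retract, connected or acyclic [8–10], and the Euler characteristic is a standard tool for equilibria on nonconvex sets [11]. We know of no earlier characterization for open lower sections.

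In this paper, we give one for metrizable compact convex sets (Theorem 3.1), for $\mathbb R^n$ (Theorem 3.2), and for convex subsets of normed spaces that contain a bounded set which is not totally bounded (Theorem 3.3). In the general $\sigma$-compact setting of [3] we obtain necessary conditions (Corollary 3.3). Besides the fixed point index and Hopf's extension theorem, we use a variant of Rockafellar's hypertangent cone [12], Kuratowski's method of extending open sets [13], and Klee's construction of fixed point free maps from closed rays [14].

## 2 Preliminaries

Throughout, $X$ is a nonempty convex subset of a real Hausdorff topological vector space $E$. Open sets, closures and neighborhoods are relative to $X$ unless stated otherwise. Each point has arbitrarily small open neighborhoods that are star-shaped about it, so the components of an open set are open and polygonally connected. A polytope is the convex hull of a nonempty finite set.

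For $D:X\to2^X$, put $D^{-1}(y)=\{x: y\in D(x)\}$ and $\operatorname{Fix}D=\{x:x\in D(x)\}$. The sets $D^{-1}(y)$ are the lower sections of $D$. If $X$ is compact or metrizable, they are open exactly when they are compactly open, that is, open relative to every compact set.

**Definition 2.1** *A mapping $D:X\to2^X$ with convex, possibly empty, values and open lower sections is a partial Fan–Browder mapping. If its values are nonempty, it is a Fan–Browder mapping. A closed set $W\subseteq X$ is realizable (respectively, partially realizable) in $X$ if $W=\operatorname{Fix}D$ for some Fan–Browder (respectively, partial Fan–Browder) mapping $D$.*

**Definition 2.2** *A closed set $W\subseteq X$ is locally star-shaped if every $w\in W$ has a neighborhood $U$ such that $[w,u]\subseteq W$ for all $u\in U\cap W$.*

Closed convex sets are locally star-shaped, and the class is stable under finite unions and intersections. A round circle is not locally star-shaped.

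For a compact space $Y$ whose rational Čech cohomology has finite total dimension, $\chi(Y)$ denotes its Euler characteristic, with $\chi(\emptyset)=0$. For an open subset of $\mathbb R^n$, we define $\chi$ by rational singular homology. A compact locally star-shaped subset of $\mathbb R^n$ is locally contractible. It is therefore a Euclidean neighborhood retract (ENR), so its Čech and singular cohomology agree and have finite total dimension (see [15, Chapter IV]).

The next two lemmas are classical.

**Lemma 2.1** [15, Chapter VII] *Let $P$ be a polytope, $N$ be open in $P$, and $f:N\to P$ be continuous with compact fixed point set. The fixed point index $\operatorname{ind}(f,N)$ is additive, is unchanged when $N$ is shrunk around the fixed points, and is invariant under homotopies with compact total fixed point set. Moreover:*

(i) *if $f(N)\subseteq Y\subseteq N$ for a compact ENR $Y$, then $\operatorname{ind}(f,N)$ is the Lefschetz number of $f|_Y$; in particular, $\operatorname{ind}(f,P)=1$ when $N=P$;*

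(ii) *if $N$ is open in the affine hull of $P$, then $\operatorname{ind}(f,N)=\deg(\mathrm{id}-f,N,0)$.*

**Lemma 2.2** (Hopf; see [16, Chapter 8]) *Let $M$ be a connected smooth $n$-dimensional submanifold with boundary of $\mathbb R^n$, closed as a subset, where $n\ge1$. Let $v:M\to\mathbb R^n$ be continuous and nonzero on $\partial M$. Suppose that $M$ is noncompact, or that $M$ is compact and $\deg(v,\operatorname{int}M,0)=0$. Then $v|_{\partial M}$ has a continuous nowhere zero extension to $M$.*

For $n\ge2$, the only obstruction lies in $H^n(M,\partial M;\mathbb Z)$. This group vanishes for noncompact $M$, and for compact $M$ the obstruction is the degree. The case $n=1$ is immediate.

We now prove the auxiliary results. Let $W\subseteq X$ be closed and $u\in W$. Define $K(u)$ to be the set of all $y\in X$ for which there are a neighborhood $U$ of $u$ and $\delta\in(0,1]$ such that
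$$v+t(y-v)\in W,\qquad v\in U\cap W,\quad 0\le t\le\delta .$$

**Lemma 2.3** (i) *$K$ has convex values, and its lower sections are open in $W$. If $W$ is locally star-shaped, then $w\in K(w)$ for all $w\in W$.*

(ii) *Let $a\in W$, $y\in X$ and $b\in[a,y]$. If $y\in K(u)$ for every $u\in[a,b]\cap W$, then $[a,b]\subseteq W$.*

*Proof.* In (i), only convexity needs an argument. Let $y=\lambda y_1+(1-\lambda)y_2$ with $y_1,y_2\in K(u)$ and $\lambda\in[0,1]$. For $0\le t\le\frac12$, put
$$t_2=t(1-\lambda),\qquad t_1=\frac{t\lambda}{1-t_2},\qquad v'=v+t_1(y_1-v).$$
Then $t_1,t_2\le t$ and $v+t(y-v)=v'+t_2(y_2-v')$. If $v\in W$ is near $u$ and $t$ is small, then $v'$ belongs to $W$ and is near $u$. Hence $v+t(y-v)\in W$.

For (ii), since $W$ is closed, there is a last point $u$ of $[a,b]$ with $[a,u]\subseteq W$. If $u\ne b$, then $y\in K(u)$ prolongs this segment inside $W$, a contradiction. ∎

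**Lemma 2.4** *Every partially realizable set is locally star-shaped. The converse holds if $E$ is metrizable, or if $X$ is compact and metrizable.*

*Proof.* Let $W=\operatorname{Fix}D$ be closed, with $D$ a partial Fan–Browder mapping, and let $w\in W$. Choose a neighborhood $U\subseteq D^{-1}(w)$ of $w$ that is star-shaped about $w$. For $u\in U\cap W$, let $z$ be the last point of $[u,w]$ with $[u,z]\subseteq W$. Every $x\in[z,w]$ near $z$ lies in $D^{-1}(z)\cap D^{-1}(w)$, so $x\in[z,w]\subseteq D(x)$. Hence $z=w$, and $W$ is locally star-shaped.

For the converse, note that the topology of $X$ is given by a metric $d$ with
$$d(x,u')\le d(x,u),\qquad u'\in[x,u]. \tag{2.1}$$
If $E$ is metrizable, use an F-norm. If $X$ is compact and metrizable, the complement of the diagonal in $X\times X$ is Lindelöf. So countably many continuous F-seminorms $p_k$ separate the points of $X$, and we take $d(x,y)=\sum_k2^{-k}\min\{1,p_k(x-y)\}$.

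Let $W$ be locally star-shaped. If $W=\emptyset$, take $D\equiv\emptyset$. Otherwise, let $D(x)$ consist of all $y\in X$ for which there is $\varepsilon>0$ such that
$$u\in W,\ \ d(x,u)<d(x,W)+\varepsilon\quad\Longrightarrow\quad y\in K(u). \tag{2.2}$$
The values of $D$ are convex. If (2.2) holds at $x$, it holds with $\varepsilon/3$ at every point within distance $\varepsilon/3$ of $x$. Thus the lower sections are open. Lemma 2.3(i) gives $W\subseteq\operatorname{Fix}D$.

Suppose that $x\in D(x)$, with $\varepsilon$ as in (2.2). Choose $u\in W$ with $d(x,u)<d(x,W)+\varepsilon$. By (2.1), $x\in K(u')$ for every $u'\in[u,x]\cap W$. Lemma 2.3(ii) gives $x\in W$. ∎

**Lemma 2.5** *Let $X$ be compact and $W\subseteq X$ be locally star-shaped. There is a finite set $S\subseteq X$ such that, for every polytope $P$ with $S\subseteq P\subseteq X$, the inclusion $W\cap P\subseteq W$ induces an isomorphism in Čech cohomology. In particular, $\chi(W)$ is defined and equals $\chi(W\cap P)$.*

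*Proof.* Assume that $W\neq\emptyset$. By Lemma 2.3(i), there are open sets $U_1,\dots,U_m$ covering $W$ and points $y_i$ with $y_i\in K(u)$ for all $u\in U_i\cap W$. Put $S=\{y_1,\dots,y_m\}$. Take a partition of unity $(\varphi_i)$ on $W$ with $\operatorname{supp}\varphi_i\subseteq U_i$, and define
$$f=\sum_i\varphi_iy_i,\qquad g_t(x)=x+t(f(x)-x).$$
By compactness, there is $\delta\in(0,1)$ with $g_t(\operatorname{supp}\varphi_i)\subseteq U_i$ for all $i$ and $0\le t\le\delta$. For $x\in W$, convexity of $K(u)$ then gives $f(x)\in K(u)$ at every $u\in[x,g_\delta(x)]\cap W$. By Lemma 2.3(ii), $g_t(W)\subseteq W$ for $0\le t\le\delta$.

Let $\theta=1-\delta$ and
$$W_k=W\cap\big(\theta^kX+(1-\theta^k)P\big),\qquad k\ge0.$$
These compact sets decrease from $W_0=W$. Their intersection is $W\cap P$, because $X$ is bounded and $P$ is closed. Since $f(W)\subseteq P$, we have $g_t(W_k)\subseteq W_k$ for $0\le t\le\delta$ and $g_\delta(W_k)\subseteq W_{k+1}$. Thus each inclusion $W_{k+1}\subseteq W_k$ is a homotopy equivalence. The continuity of Čech cohomology gives the isomorphism. Finally, $W\cap P$ is a compact ENR. ∎

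**Lemma 2.6** *Let $D$ be a partial Fan–Browder mapping on a polytope $P$, with $W=\operatorname{Fix}D$ closed. Let $N$ be an open neighborhood of $W$ in $P$, and $f:N\to P$ be a continuous selection of $D|_N$. Then $\operatorname{ind}(f,N)=\chi(W)$.*

*Proof.* Assume that $W\ne\emptyset$, since otherwise both sides vanish. Let $B(w,\rho)$ denote an open ball in $P$ for a Euclidean metric. By Lemma 2.4, we can cover $W$ by balls $B(w_i,\rho_i)$, with $w_i\in W$ and $\rho_1\ge\dots\ge\rho_m$, such that

- $B(w_i,2\rho_i)\subseteq N\cap D^{-1}(w_i)$;
- $[w_i,u]\subseteq W$ for all $u\in W\cap B(w_i,2\rho_i)$.

Let $N'$ be the union of the balls $B(w_i,\rho_i)$. Take a subordinate partition of unity $(\varphi_i)$ on $N'$, and put $r=\sum_i\varphi_iw_i$. Then $r$ is a selection of $D|_{N'}$.

Fix $x\in N'$, and let $i_1<\dots<i_k$ be the indices with $x\in B(w_i,\rho_i)$. The convex set $B(w_{i_j},2\rho_{i_j})$ contains $x$ and all $w_{i_l}$ with $l>j$. Descending induction on $j$ gives $\operatorname{co}\{w_{i_j},\dots,w_{i_k}\}\subseteq W$. If $x\in W$, the same induction gives $\operatorname{co}\{w_{i_j},\dots,w_{i_k},x\}\subseteq W$. Hence $r(N')\subseteq W$, and $r|_W$ is homotopic to the identity within $W$. Lemma 2.1(i) yields $\operatorname{ind}(r,N')=\chi(W)$.

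The maps $(1-t)f+tr$ are selections of $D|_{N'}$, so their fixed points lie in the compact set $W$. Therefore $\operatorname{ind}(f,N)=\operatorname{ind}(f,N')=\operatorname{ind}(r,N')$. ∎

Let $D$ be a partial Fan–Browder mapping on $X$ with $W=\operatorname{Fix}D$ closed, and let $V$ be a component of $X\setminus W$. Define
$$D_V(x)=\begin{cases}D(x),&x\in\overline V;\\ X,&x\notin\overline V.\end{cases}\tag{2.3}$$
This is a partial Fan–Browder mapping, and it has nonempty values if $D$ does. Since $\overline V\setminus V\subseteq W$, we have $\operatorname{Fix}D_V=X\setminus V$. In particular, $X\setminus V$ is locally star-shaped.

**Lemma 2.7** *With this notation, let $G$ be an open neighborhood of $W$ and $P\subseteq X$ be a polytope. Let $f:P\to P$ be continuous, with $f(x)\in D(x)$ for $x\in P\cap G\cap\overline V$. Then*
$$\operatorname{ind}(f,P\cap V)=1-\chi(P\setminus V).$$

*Proof.* The set $N=P\cap\big(G\cup(X\setminus\overline V)\big)$ is an open neighborhood of $P\setminus V$ in $P$. On it, $f$ is a selection of $x\mapsto D_V(x)\cap P$. Lemma 2.6 gives $\operatorname{ind}(f,N)=\chi(P\setminus V)$. The open sets $N$ and $P\cap V$ cover $P$, and $f$ has no fixed point in their intersection. Their indices therefore add up to $1$. ∎

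**Lemma 2.8** *Suppose that $X$ is compact or that $E$ is normed. Let $D_0$ be a partial Fan–Browder mapping with $W=\operatorname{Fix}D_0$ closed.*

(i) *There are an open set $G\supseteq W$ and a continuous $f:X\to X$ with $f(x)\in D_0(x)$ for $x\in\overline G$. If $X$ is compact, $f$ can be taken with values in a polytope contained in $X$. If $D_0$ has nonempty values, one can take $G=X$.*

(ii) *If some pair $(G,f)$ as in* (i) *satisfies $\operatorname{Fix}f\subseteq W$, then $W$ is realizable. Here $f$ is required to take values in a polytope when $E$ is not normed.*

*Proof.* (i) By normality, choose $G$ with $\overline G$ inside the open set $\{x:D_0(x)\ne\emptyset\}$. Cover $X$ by the sets $D_0^{-1}(y)$ and $X\setminus\overline G$. Label $D_0^{-1}(y)$ by $y$, and label the last set by any point of $X$. Average the labels with a subordinate locally finite partition of unity, taken finite when $X$ is compact.

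(ii) For $x\notin G$ we have $f(x)\neq x$. So there is a closed convex set $B_x$ with $x\notin B_x$ such that $f^{-1}(B_x)$ is a neighborhood of $x$. Indeed, take a small closed ball about $f(x)$ in the normed space or in the polytope. Put $A_x=\operatorname{int}f^{-1}(B_x)\setminus B_x$.

By paracompactness, there is an open cover $\mathcal U$ of $X$ such that the $\mathcal U$-star of each point lies in $G$ or in some $A_x$. For every $z\notin G$, choose an open neighborhood $U_z$ of $z$ inside a member of $\mathcal U$, with
$$U_z\subseteq D_0^{-1}(f(z))\ \text{ if }z\in\overline G,\qquad U_z\cap G=\emptyset\ \text{ if }z\notin\overline G .$$
Define
$$D(x)=\begin{cases}D_0(x),&x\in G;\\ \operatorname{co}\{f(z):z\notin G,\ x\in U_z\},&x\notin G.\end{cases}$$
The values are nonempty and convex. If $x\in G$ and $y\in D(x)$, then $D^{-1}(y)$ contains the neighborhood $G\cap D_0^{-1}(y)$ of $x$. If $x\notin G$ and $y\in D(x)$, write $y\in\operatorname{co}\{f(z_1),\dots,f(z_k)\}$ with $x\in\bigcap_iU_{z_i}$. Then $\bigcap_iU_{z_i}\subseteq D^{-1}(y)$, because at a point $x'\in G$ of this intersection every $f(z_i)$ belongs to $D_0(x')$. Thus the lower sections are open.

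The fixed points of $D$ in $G$ form the set $W$. If $x\notin G$, its star lies in some $A_{x'}$. Then $D(x)\subseteq B_{x'}$ and $x\notin B_{x'}$, so $x\notin D(x)$. ∎

## 3 Characterization Results

We begin with compact domains. Local convexity of $E$ is not needed.

**Theorem 3.1** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $W\subseteq X$ be closed. Then $W$ is realizable in $X$ if and only if*

(a) *$W$ is partially realizable in $X$;*

(b) *$\chi(X\setminus V)=1$ for every component $V$ of $X\setminus W$.*

*Every realizable $W$ is locally star-shaped and satisfies $\chi(W)=1$. If $X$ is metrizable, then* (a) *is equivalent to*

(a′) *$W$ is locally star-shaped.*

*Proof.* The assertions about local star-shapedness follow from Lemma 2.4. Under (a), the Euler characteristics in (b) are defined by (2.3) and Lemma 2.5.

*Necessity.* Let $W=\operatorname{Fix}D$ for a Fan–Browder mapping $D$. By Lemma 2.8(i), $D$ has a continuous selection $f$ with values in a polytope $P\subseteq X$. By Lemma 2.5, we may enlarge $P$ so that $\chi(W\cap P)=\chi(W)$. Applying Lemma 2.6 to $x\mapsto D(x)\cap P$ on $P$, we get
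$$\chi(W)=\chi(W\cap P)=\operatorname{ind}(f|_P,P)=1 .$$
The same conclusion for $D_V$ gives (b).

*Sufficiency.* By (b), $W\neq\emptyset$. Let $W=\operatorname{Fix}D_0$ as in (a), and take $G$ and $f:X\to P_0$ from Lemma 2.8(i), where $P_0\subseteq X$ is a polytope. The set
$$F=\operatorname{Fix}f\setminus W=\operatorname{Fix}f\setminus G$$
is a compact subset of $P_0\setminus W$. If it is empty, Lemma 2.8(ii) applies. Otherwise, we remove it in three steps.

*Step 1: reduction to a polytope.* The set $F$ meets finitely many components $V_1,\dots,V_l$ of $X\setminus W$. Cover $F\cap V_j$ by finitely many convex subsets of $P_0\cap V_j$, and join these by polygonal paths in $V_j$. Choose a polytope $P\subseteq X$ of dimension $n\geq1$ containing $P_0$, these paths, and the finite sets supplied by Lemma 2.5 for the sets $X\setminus V_j$. Then $F\cap V_j$ lies in a single component $C_j$ of $P\cap V_j$. By Lemma 2.7 and (b),
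$$\operatorname{ind}(f|_P,C_j)=1-\chi(P\setminus V_j)=1-\chi(X\setminus V_j)=0 .$$

*Step 2: removal of the fixed points in $P\setminus W$.* Identify the affine hull of $P$ with $\mathbb R^n$, and let $P^\circ$ be the interior of $P$. The open set $\Omega_j=C_j\cap P^\circ$ is connected, because every point of $C_j$ has a neighborhood in $C_j$ that meets $P^\circ$ in a nonempty convex set.

Fix $p\in P^\circ$. Take a continuous $\psi:P\to[0,1]$ supported in $\bigcup_jC_j$ and equal to $1$ on an open neighborhood $O$ of $F$ in $P$. Put $f_t=f+t\psi\,(p-f)$ on $P$. If $\varepsilon>0$ is small, no $f_t$ with $0\le t\le\varepsilon$ has a fixed point in the compact set $\operatorname{supp}\psi\setminus O$. Also $f_\varepsilon(O)\subseteq P^\circ$. Hence the zeros of $v=\mathrm{id}-f_\varepsilon$ outside $W$ form a compact subset of $\bigcup_j\Omega_j$, and Lemma 2.1 gives $\deg(v,\Omega_j,0)=0$.

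Choose a compact connected smooth $n$-manifold $M_j\subseteq\Omega_j$ whose interior contains the zeros of $v$ in $\Omega_j$. Changing $v$ on each $M_j$ by Lemma 2.2, we obtain a continuous $v':P\to\mathbb R^n$ with no zeros outside $W$. Take a continuous $\lambda:P\to(0,1]$ that equals $1$ outside a compact subset of $P\setminus W$ and is so small on $\bigcup_jM_j$ that $x-\lambda(x)v'(x)\in P$ there. Put $g=\mathrm{id}-\lambda v'$. Outside $\bigcup_jM_j$, we have $g(x)\in[x,f_\varepsilon(x)]\subseteq P$. Thus $g:P\to P$ is continuous, $\operatorname{Fix}g\subseteq W$, and $g=f$ outside a compact set $L\subseteq P\setminus W$.

*Step 3: extension to $X$.* Choose an open $G_1\supseteq W$ with $\overline{G_1}\subseteq G\setminus L$. The map equal to $f$ on $\overline{G_1}$ and to $g$ on $P$ is continuous. By Tietze's theorem, it extends to a continuous $\tilde g:X\to P$. All fixed points of $\tilde g$ lie in $P$, hence in $W$. Lemma 2.8(ii), applied to $(G_1,\tilde g)$, shows that $W$ is realizable. ∎

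**Remark 3.1** The equality $\chi(W)=1$ cannot replace (b). Let $X$ be a closed disc containing a triangle $\Delta$ in its interior, and let $W=\partial\Delta\cup\{p\}$ with $p\in X\setminus\partial\Delta$. Then $W$ is locally star-shaped and $\chi(W)=1$. If $p$ is inside $\Delta$, both complementary components satisfy (b), and $W$ is realizable. If $p$ is outside, then $V=\operatorname{int}\Delta$ has $\chi(X\setminus V)=0$, and $W$ is not realizable.

The first corollary does not assume that the fixed point set is closed.

**Corollary 3.1** *A Fan–Browder mapping $D$ on a nonempty compact convex subset of a Hausdorff topological vector space has either exactly one fixed point or a nondegenerate segment of fixed points.*

*Proof.* If $w\in\operatorname{Fix}D$ and $y\in D(w)\setminus\{w\}$, the points of $[w,y]$ near $w$ lie in $D^{-1}(w)\cap D^{-1}(y)$ and are therefore fixed. Otherwise $D(w)=\{w\}$ for every fixed point $w$, so each $D^{-1}(y)$ contains at most one fixed point. By compactness, $\operatorname{Fix}D$ is finite. It is then closed, and its cardinality is $\chi(\operatorname{Fix}D)=1$. ∎

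**Corollary 3.2** *A compact polyhedron is homeomorphic to a realizable subset of some compact convex set if and only if its Euler characteristic is $1$.*

*Proof.* Necessity is part of Theorem 3.1. For sufficiency, embed the polyhedron as a finite union $W$ of simplices in the interior of a cube $X$, with codimension at least two. Then $W$ is locally star-shaped and $X\setminus W$ is connected, so (b) reads $\chi(W)=1$. ∎

Thus the real projective plane occurs as a feasible set in a compact domain, while no sphere or torus of positive dimension does.

We turn to noncompact domains.

**Theorem 3.2** *A closed set $W\subseteq\mathbb R^n$, $n\geq1$, is realizable in $\mathbb R^n$ if and only if it is locally star-shaped and $\chi(V)=0$ for every bounded component $V$ of $\mathbb R^n\setminus W$.*

*Proof.* By Lemma 2.4, in both directions we may assume that $W=\operatorname{Fix}D_0$ for a partial Fan–Browder mapping $D_0$. Let $V$ be a bounded component and $P$ be a closed cube containing $\overline V$ in its interior. By (2.3), $P\setminus V$ is a compact ENR. Poincaré duality gives $\check H^k(P,P\setminus V)\cong H_c^k(V)\cong H_{n-k}(V)$. Hence
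$$1-\chi(P\setminus V)=(-1)^n\chi(V). \tag{3.1}$$

*Necessity.* Suppose that $D_0$ has nonempty values. Finitely many of its lower sections cover $\overline V$. So, for large $P$, the mapping $x\mapsto(D_0)_V(x)\cap P$ is a Fan–Browder mapping on $P$ with fixed point set $P\setminus V$. Theorem 3.1 and (3.1) give $\chi(V)=0$.

*Sufficiency.* Take $G$ and $f$ from Lemma 2.8(i), and put $v=\mathrm{id}-f$. The set $F=\operatorname{Fix}f\setminus W=\operatorname{Fix}f\setminus G$ is closed. For a bounded component $V$, choose $P$ containing $\overline V\cup f(\overline V)$ in its interior. Apply Lemma 2.7 to $f|_P$ followed by a retraction onto $P$. Together with (3.1), this gives
$$\deg(v,V,0)=0. \tag{3.2}$$

Consider the open cubes $Q_k=k+(-1,1)^n$, $k\in\mathbb Z^n$. The compact set $(W\cap\overline{Q_k})\cup\partial Q_k$ is locally star-shaped, hence an ENR. By Alexander duality, $Q_k\setminus W$ has finitely many components. These components, taken over all $k$, form a locally finite family $(\Omega_i)$ of bounded connected open sets whose union is $\mathbb R^n\setminus W$.

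Choose one point in each nonempty intersection $\Omega_i\cap\Omega_j$. If $\Omega_i$ comes from $Q_k$, choose a nonempty compact connected set $L_i\subseteq\Omega_i$ containing the finitely many chosen points in $\Omega_i$ and the compact set $F\cap\Omega_i\cap(k+[-\frac12,\frac12]^n)$. For each component $V$ of $\mathbb R^n\setminus W$, the set
$$R_V=\bigcup\{L_i:\Omega_i\subseteq V\}$$
is connected and contains $F\cap V$. It is unbounded if $V$ is. By local finiteness, $R=\bigcup_iL_i$ is closed in $\mathbb R^n$.

Take a smooth function $\psi$ equal to $1$ on $R$ and to $0$ on $W$, and a regular value $c\in(0,1)$. Let $M_V$ be the component of the manifold $\{\psi\ge c\}$ that contains $R_V$. The sets $M_V\subseteq V$ form a locally finite family of disjoint closed sets, and $v\ne0$ on their boundaries. If $V$ is unbounded, $M_V$ is noncompact. If $V$ is bounded, $v$ has degree zero on $\operatorname{int}M_V$ by (3.2).

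Lemma 2.2 now gives a continuous $v'$ with no zeros outside $W$ that agrees with $v$ outside the closed set $\bigcup_VM_V$. Choose an open $G_1\supseteq W$ with $\overline{G_1}\subseteq G\setminus\bigcup_VM_V$, and apply Lemma 2.8(ii) to $(G_1,\mathrm{id}-v')$. ∎

In the next setting, no global obstruction remains.

**Theorem 3.3** *Let $X$ be a convex subset of a normed space $E$. Suppose that $X$ contains a bounded set which is not totally bounded; for example, $X$ may be a closed convex subset of a Banach space that is not locally compact. Then a closed set $W\subseteq X$ is realizable in $X$ if and only if it is locally star-shaped.*

*Proof.* Necessity follows from Lemma 2.4. For sufficiency, we first construct a bounded continuous map $\phi:E\to X$ without fixed points.

A bounded set that lies within every positive distance of some finite-dimensional subspace is totally bounded. Hence there are $\alpha,\beta>0$ and $a_0,a_1,\ldots\in X$ with
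$$\|a_k\|\le\beta,\qquad \operatorname{dist}(a_k,E_k)\ge\alpha,\qquad\text{where } E_k=\operatorname{span}\{a_j:j<k\}.$$
Put $\gamma(k+t)=(1-t)a_k+ta_{k+1}$ for $0\le t\le1$. Then
$$\operatorname{dist}(\gamma(k+t),E_k)\ge\max\{t\alpha,\ (1-t)\alpha-t\beta\}\ge\frac{\alpha^2}{2\alpha+\beta}.$$
So nonconsecutive segments of $\gamma$ are uniformly separated, and consecutive ones meet only at their common vertex. Thus $\gamma$ is a homeomorphism of $[0,\infty)$ onto a closed subset of $E$. Extend its inverse to a continuous $\tau:E\to[0,\infty)$, and put $\phi(z)=\gamma(\tau(z)+1)$. A fixed point of $\phi$ would give $\gamma(t)=\gamma(t+1)$ for some $t$, which is impossible.

Now let $W$ be locally star-shaped. Take $D_0$ from Lemma 2.4, and $G$ and $f$ from Lemma 2.8(i). Let $s:X\to[0,1]$ be continuous and vanish exactly on $\overline G$. Define $g=f$ on $\overline G$ and
$$g(x)=(1-s(x))f(x)+s(x)\,\phi\!\left(\frac{x-(1-s(x))f(x)}{s(x)}\right),\qquad x\notin\overline G .$$
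Since $\phi$ is bounded, $g:X\to X$ is continuous. A fixed point of $g$ outside $\overline G$ would make the argument of $\phi$ a fixed point of $\phi$. A fixed point in $\overline G$ belongs to $\operatorname{Fix}D_0=W$. Lemma 2.8(ii) completes the proof. ∎

Finally, we return to the setting of [3]. Let $X=\bigcup_nX_n$, where $(X_n)$ is an increasing sequence of nonempty compact convex sets. A sequence is *escaping* if each $X_k$ contains only finitely many of its terms.

**Corollary 3.3** *Let $D:X\to2^X$ have nonempty convex values and compactly open lower sections, with $W=\operatorname{Fix}D$ closed. Let $\Phi:X\to2^X$ have open lower sections, with $x\notin\operatorname{co}\Phi(x)$ for all $x$. Suppose that every escaping sequence $(x_n)$ with $x_n\in X_n$ satisfies*
$$D(x_m)\cap\Phi(x_m)\cap X_m\ne\emptyset\quad\text{for some }m. \tag{3.3}$$
*Then, for infinitely many $n$, the set $W\cap X_n$ is realizable in $X_n$. For these $n$, it is locally star-shaped, has Euler characteristic $1$, and satisfies* (b) *in $X_n$. If $W$ contains no nondegenerate segment, then $W$ is a single point.*

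*Proof.* Put $B_n=\{x\in X_n:D(x)\cap\Phi(x)\cap X_n=\emptyset\}$. If $B_n$ were empty, $x\mapsto D(x)\cap\operatorname{co}\Phi(x)\cap X_n$ would be a Fan–Browder mapping on $X_n$ without fixed points. So $B_n\neq\emptyset$.

Choose $x_n\in B_n$ maximizing $\min\{k:x\in X_k\}$ over $x\in B_n$. By (3.3), this sequence is not escaping. Hence there is $k$ with $B_n\subseteq X_k$ for infinitely many $n$. For such $n$, the set $D(x)\cap X_n$ is nonempty for all $x\in X_n\setminus X_k$. It is also nonempty for all $x\in X_k$ once $n$ is large, since finitely many lower sections of $D$ cover $X_k$. Thus $x\mapsto D(x)\cap X_n$ is a Fan–Browder mapping on $X_n$ for infinitely many $n$. Apply Theorem 3.1 and Corollary 3.1. ∎

**Remark 3.2** In the notation of [3], put
$$\Phi(x)=\{y\in X:\langle As,\eta(y,x)\rangle+H(x,y)\subseteq-\operatorname{int}C(x)\ \text{ for all }s\in T(x)\}.$$
The inequality studied there asks for $\bar x\in W$ with $D(\bar x)\cap\Phi(\bar x)=\emptyset$. The proof of Theorem 3.1 in [3] verifies the two assumptions on $\Phi$, and its condition $(\mathrm A_1)$ is (3.3). So Corollary 3.3 applies to every problem covered by that theorem. In particular, if the feasible set is totally disconnected, it is a single point, and the solution is determined by $D$ alone.

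**Remark 3.3** We have not decided whether (a′) implies (a) for nonmetrizable compact $X$. For noncompact domains outside Theorems 3.2 and 3.3, we have proved only necessary conditions.

## References

[1] Giannessi F. Theorems of alternative, quadratic programs and complementarity problems. in: Cottle R W, Giannessi F, Lions J L. Variational Inequalities and Complementarity Problems. Chichester: John Wiley and Sons, 1980.

[2] Peng J W, Rong W D. Generalized vector quasi-variational-like inequalities without monotonicity and compactness. *J. Math. Res. Exposition*, 2005, **25**: 415–422.

[3] Gao D P, Feng S Q. Existence of solutions to generalized vector quasi-variational-like inequalities with set-valued mappings. *Commun. Math. Res.*, 2014, **30**(1): 90–96.

[4] Fan K. A generalization of Tychonoff's fixed point theorem. *Math. Ann.*, 1961, **142**: 305–310.

[5] Browder F E. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 1968, **177**: 283–301.

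[6] Castellani M, Giuli M, Pappalardo M. A Ky Fan minimax inequality for quasiequilibria on finite dimensional spaces. arXiv:1712.03583.

[7] Robbins H. Some complements to Brouwer's fixed point theorem. *Israel J. Math.*, 1967, **5**: 225–226.

[8] Górniewicz L, Marano S A, Ślosarski M. Fixed points of contractive multivalued maps. *Proc. Amer. Math. Soc.*, 1996, **124**: 2675–2683.

[9] Gel'man B D. Topological properties of the set of fixed points of a multivalued map. *Sb. Math.*, 1997, **188**: 1761–1782.

[10] Gabor G. On the acyclicity of fixed point sets of multivalued maps. *Topol. Methods Nonlinear Anal.*, 1999, **14**: 327–343.

[11] Ben-El-Mechaiekh H, Kryszewski W. Equilibria of set-valued maps on nonconvex domains. *Trans. Amer. Math. Soc.*, 1997, **349**: 4159–4179.

[12] Rockafellar R T. Generalized directional derivatives and subgradients of nonconvex functions. *Canad. J. Math.*, 1980, **32**: 257–280.

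[13] Kuratowski K. Topology. vol. I. New York: Academic Press, 1966.

[14] Klee V L. Some topological properties of convex sets. *Trans. Amer. Math. Soc.*, 1955, **78**: 30–45.

[15] Dold A. Lectures on Algebraic Topology. Berlin: Springer, 1972.

[16] Spanier E H. Algebraic Topology. New York: McGraw-Hill, 1966.
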